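\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{url}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\opt}{\textrm{\sc OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\widehat{P}}

\begin{document}

\title{Minimizing Energy plus Arbitrary Delay Costs\\ in Online Broadcast Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a transmitter that can scale its speed and whose broadcasts reach all clients waiting for a page. Time is slotted and broadcasts can be preempted. Each request reveals on arrival its own nondecreasing delay cost. Flow time, hard deadlines and rejection penalties are special cases. The goal is to minimize energy plus total delay cost.

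For every convex power function $P$ we determine the best competitive ratio up to a polynomial. Let $\Delta=\sup_s P(2s)/P(s)$. We give a deterministic $O(\Delta^{10})$-competitive algorithm that uses no resource augmentation, and we show that every randomized algorithm has ratio $\Omega(\Delta^{1/3})$. Thus a constant ratio is possible exactly when $\Delta$ is finite, and for $P(s)=s^\alpha$ the optimal ratio grows as $2^{\Theta(\alpha)}$. When all costs are hard deadlines, $\Delta$ need not be finite: with an absolute constant of speed augmentation, the algorithm meets every deadline and uses no more energy than the offline optimum.
\end{abstract}

\section{Introduction}

A wireless transmitter can send data quickly at high power or slowly at low power. Since power is a convex function of speed, a battery lasts longest when the work is spread evenly over time. A transmitter also has a way of saving energy that a processor lacks. One broadcast of a page serves every client waiting for that page, so postponing it lets it serve more clients. These two savings pull in opposite directions. Spreading the work means starting early, but early work must be repeated if the page is requested again.

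The first effect is described by the speed scaling model, in which running at speed $s$ takes power $P(s)$. The second is described by the broadcast model, in which requests for pages arrive online at a server. Moseley \cite{Moseley10} studied the two together for the objective of total flow time plus energy. He gave a $(1+\eps)$-speed $O(1/\eps^3)$-competitive algorithm for arbitrary convex power functions, and he closed by asking about other broadcast objectives that involve energy.

Flow time charges every unit of waiting equally. A video frame, however, is useless after its deadline, and a low-priority update may be worth dropping when the channel is congested. We therefore let each request $j$ bring its own nondecreasing function $g_j$. The request costs $g_j(f)$ if it is satisfied at time $f$, and the scheduler minimizes $G=D+E$, where $D$ is the sum of these costs and $E$ is the energy. This includes weighted flow time, sums of powers of flow time, tardiness and rejection penalties. If $g_j$ jumps from $0$ to $\infty$, we say that $j$ has a \emph{hard deadline}. That case is the broadcast version of the original speed scaling problem of Yao, Demers and Shenker \cite{YaoDS95}. To our knowledge no $O(1)$-competitive algorithm was known for it, even for $P(s)=s^2$.

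\medskip
\noindent {\bf Results:} Throughout, time is slotted, pages have arbitrary known sizes, broadcasts can be preempted, and $g_j$ is revealed when $j$ arrives. A \emph{power function} is any convex $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$ and $P(s)>0$ for $s>0$. The difficulty of the problem is governed by one number, the doubling constant
$$\Delta=\sup_{s>0}\frac{P(2s)}{P(s)}\in[2,\infty].$$

\begin{theorem}\label{thm:main}
For every power function with $\Delta<\infty$ there is a deterministic online broadcast algorithm that is $100\Delta^{10}$-competitive for energy plus arbitrary delay costs. It uses no resource augmentation.
\end{theorem}

The ratio does not depend on the number of pages, their sizes, the cost functions or the length of a slot. A polynomial dependence on $\Delta$ is necessary for each individual power function. We state this in the resource augmentation model of \cite{GuptaKP10,Moseley10}, where an algorithm with augmentation $\beta$ pays $P(s/\beta)$ to run at speed $s$.

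\begin{theorem}\label{thm:lower}
For every power function, every randomized online broadcast algorithm with augmentation $\beta\geq 1$ has competitive ratio at least $\frac34\sup_{s>0}P\big(\frac{4s}{3\beta}\big)/P(s)$, even if all costs are hard deadlines. For $\beta=1$ this is at least $\frac34\Delta^{1/3}$.
\end{theorem}

So an $O(1)$-competitive algorithm exists if and only if $\Delta<\infty$, and for $P(s)=s^\alpha$ the optimal ratio grows as $2^{\Theta(\alpha)}$. Some natural power functions, such as the function $2^s-1$ of a Gaussian channel, have $\Delta=\infty$. For this function Theorem \ref{thm:lower} rules out a scalable algorithm for deadlines. A constant amount of augmentation is always enough.

\begin{theorem}\label{thm:deadline}
Suppose that all costs are hard deadlines.
\begin{enumerate}
\item For every power function there is a deterministic online broadcast algorithm with augmentation $2^{13}$ that meets all deadlines and uses at most the optimal energy.
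\item There is a deterministic online broadcast algorithm that meets all deadlines and whose maximum speed is at most $2^{10}$ times the smallest possible maximum speed.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} also handles objectives that are not sums, such as norms of flow time, maximum flow time and maximum delay factor.

\begin{corollary}\label{cor:norm}
For every power function with $\Delta<\infty$ and every $q\in[1,\infty]$, there is a deterministic $O(\Delta^{12})$-competitive broadcast algorithm for energy plus the $\ell_q$-norm of the delay costs. The constant does not depend on $q$.
\end{corollary}

We have not tried to optimize the constants or the running time. Appendix \ref{sec:cont} carries Theorem \ref{thm:main} and the first part of Theorem \ref{thm:deadline} over to continuous time, when $P(s)/s\to\infty$ and the costs are left-continuous.

\medskip
\noindent {\bf Relation to Previous Work:} The closest results are those of Moseley \cite{Moseley10} and of Briest and Gunia \cite{BriestG06}. For total flow time, Moseley's guarantee is stronger than ours. Theorem \ref{thm:lower} shows that it cannot extend to general costs. Briest and Gunia study energy with hard deadlines, under somewhat different transmission rules. For $P(s)=s^\alpha$ they obtain ratio $O(2^\alpha)$ for a single page, and ratio $(4c-1)^\alpha$ for many pages when the lengths of the requests differ by a factor of at most $c$. General methods for online covering with a convex objective \cite{Azar16} lose a factor that grows with the length of the request windows.

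The standard deadline algorithms for speed scaling work on the earliest deadline first. In the broadcast model this fails under every speed policy. Let a page of size $n$ be requested in each of the first $n^2-n$ slots, each time with a window of $n$ slots. Let a second page, of size $n^2$, be requested in slot $1$ with deadline $n^2$. Speed $3$ suffices, with energy $O(n^2)$. Earliest deadline first can send the second page only in slots of speed at least $n$ or in the last $n$ slots. For $P(s)=s^2$ it spends $\Omega(n^3)$.

Our algorithm takes its speed from the density of the pending work, as OA \cite{YaoDS95} and qOA \cite{BansalCKP12} do. It shares this speed among many pages to guard against repeated requests, an idea from \cite{EdmondsP03,BansalKN14}. It serves a page once the penalties at stake reach the price of sending it, as in TCP acknowledgment \cite{DoolyGS01}. The analysis measures the work on which the algorithm lags behind the optimum and uses a maximal inequality, in the spirit of \cite{BansalKP07,BansalCKP12}.

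Three ingredients are new. First, the speed is shared over the \emph{shortest} dense prefix of deadlines. The optimum can postpone only a small part of a dense prefix without running fast, so most of this work is not wasted. Second, the demand for a page changes gradually with its penalties. With a sharp threshold, a few nearly free requests could release a large amount of old work. Third, the potential function couples all price levels, so that a penalty paid by the optimum is charged only once over all levels.

\medskip
\noindent {\bf Previous Work on Broadcast Scheduling:} At a fixed speed, total flow time has a deterministic lower bound that is linear in the number of pages \cite{KalyanasundaramPV01}. Edmonds and Pruhs \cite{EdmondsP03} gave an $O(1)$-speed $O(1)$-competitive algorithm. Scalable algorithms are known for total flow time \cite{ImM12,BansalKN14}, for its $\ell_k$-norms \cite{EdmondsIM11} and for the maximum delay factor \cite{ChekuriIM12}. The last of these stretches the request windows by a constant factor, whereas Theorem \ref{thm:deadline} meets the deadlines exactly. Maximizing the number of deadlines that are met is studied in \cite{KimC04}.

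\medskip
\noindent {\bf Previous Work on Speed Scaling:} In the standard model no two requests share a page. For hard deadlines and $P(s)=s^\alpha$ the optimal ratio is exponential in $\alpha$ \cite{BansalKP07,BansalCKP12}. Flow time plus energy was introduced in \cite{AlbersF07}, and it admits a constant ratio for arbitrary power functions \cite{BansalCP13}. When a job may miss its deadline for a penalty, Chan, Lam and Li \cite{ChanLL10} obtain ratio $\alpha^\alpha+2e\alpha$, and Kling and Pietrzyk \cite{KlingP13} obtain $\alpha^\alpha$. On one processor this is a special case of our problem, and our bound is smaller for large $\alpha$. At a fixed speed, job-specific cost functions admit no $O(1)$-speed $O(1)$-competitive algorithm \cite{ImMP14}.

\section{Preliminaries}

The slots are $1,2,\dots$, and page $p$ has size $\sigma_p>0$. In each slot the server sends a nonnegative real volume of each page. The total volume $s$ is the speed of the slot, and the slot uses energy $P(s)$. An instance is a finite set of requests. Request $j$ asks for page $p(j)$ and is revealed at the start of slot $a_j$. It is satisfied once it has received the whole page in order, possibly with interruptions.

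The cost function $g_j:\{a_j,a_j+1,\dots\}\to[0,\infty]$ is nondecreasing, and $g_j(a_j)<\infty$. A request that is never satisfied costs $g_j(\infty)=\lim_f g_j(f)$. For $e\geq a_j$ we define the \emph{penalty} $v_{j,e}=g_j(e+1)-g_j(e)$, which is taken to be $\infty$ if $g_j(e+1)=\infty$. It is paid when $j$ is still unsatisfied after slot $e$:
$$g_j(f)=g_j(a_j)+\sum_{a_j\leq e<f}v_{j,e}.$$
We write $x^+=\max\{x,0\}$ and use the convention $\infty\cdot 0=0$.

The algorithm sees the power function only through a sparse sequence of speeds and prices.

\begin{definition}[ladder]
A ladder assigns to each level $k\in\mathbb{Z}$ a speed $\rho_k\in[0,\infty]$ and a price $\pi_k\in(0,\infty)$, such that $\rho_{k+1}\geq4\rho_k$, $\pi_{k+1}\geq2\pi_k$ and $0<\rho_0<\infty$. Given a ladder, let $\hP(s)=\sum_k\pi_k(s-\rho_k/8)^+$.
\end{definition}

\begin{proposition}\label{prop:ladder}
Every power function has a ladder with the following properties.
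\begin{enumerate}
\item $\hP(s)\leq2P(s)$ for all $s$.
\item $P(s)\leq2\pi_{k-1}s$ whenever $s\leq\rho_k/32$.
\item $\pi_k\leq\Gamma\pi_{k-1}$ for all $k$, where $\Gamma=\Delta^2/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\varphi(s)=P(s)/s$ is positive, continuous and nondecreasing on $(0,\infty)$. We choose numbers $u_k$ and set $\rho_k=8u_k$. Let $u_0=1$, and let $\pi_k=\varphi(u_k)$ whenever $0<u_k<\infty$. Going up, $u_{k+1}$ is the smallest $u\geq4u_k$ with $\varphi(u)\geq2\pi_k$. If there is no such $u$, all further $u_i$ are $\infty$ and the prices keep doubling. Going down, $u_{k-1}$ is the largest positive $u\leq u_k/4$ with $\varphi(u)\leq\pi_k/2$. If there is no such $u$, all further $u_i$ are $0$ and the prices keep halving.

In all cases $\varphi(s)\geq\pi_k$ for $s>u_k$, and $\varphi(s)\leq\pi_k$ for $0<s\leq u_k$. The first fact gives $\hP(s)\leq s\sum_{k:u_k<s}\pi_k\leq2s\varphi(s)$. By continuity, for each $k$ either $\pi_k=2\pi_{k-1}$ or $0<u_k=4u_{k-1}<\infty$. In both cases $\varphi(s)\leq2\pi_{k-1}$ for $s\leq u_k/4$. Finally, $\pi_k/\pi_{k-1}\leq\max\{2,\Delta^2/4\}\leq\Gamma$.
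\end{proof}

\subsection{Fractional Broadcast Scheduling}\label{sec:frac}

In a \emph{fractional} schedule, request $j$ is satisfied as soon as a volume $\sigma_{p(j)}$ of its page has been sent since the start of slot $a_j$, in any order. This only lowers the optimum, and we compare our algorithm with fractional schedules.

Our algorithm chooses a \emph{nominal} volume $x_p(t)$ of each page in slot $t$. Let $s_t=\sum_px_p(t)$. The \emph{remainder} $r_j$ of request $j$ is $\sigma_{p(j)}$ minus the nominal volume of $p(j)$ since $j$ arrived. It may become negative. The server actually sends $4x_p(t)$ of page $p$, going through the page cyclically and always resuming where it stopped. Any $2\sigma_p$ consecutive units of this cycle contain a complete copy in order, as observed in \cite{EdmondsP03}. Hence $j$ is satisfied by the first slot after which $r_j\leq\sigma_{p(j)}/2$. We call this slot $f_j$ and charge the algorithm $g_j(f_j)$. Until Section \ref{sec:cost}, all volumes of the algorithm are nominal.

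\subsection{The Demand for a Page}

Let $r=(r_{j,e})$ be an array with $r_{j,e}\leq\sigma_{p(j)}$, indexed by the requests $j$ that have arrived and the slots $e\geq a_j$. For a page $p$, a slot $d$ and a price $\pi>0$, define
$$M_p(d,z)=\frac1{\sigma_p^2}\sum_{j:p(j)=p}\ \sum_{e\leq d}v_{j,e}\,(r_{j,e}-z)^+,\qquad b_p(\pi,d)=\min\{z\geq0: M_p(d,z)\leq\pi\}.$$
The sum includes slots $e$ that are already past. One should think of $M_p(d,z)$ as the value of one more unit of $p$ after $z$ units have been sent, counting the penalties up to slot $d$. Then the \emph{demand} $b_p(\pi,d)$ is the volume worth buying at price $\pi$. As a function of $z$, $M_p$ is convex, nonincreasing and right-continuous, with values in $[0,\infty]$, and it vanishes at $\sigma_p$. So the minimum exists and is at most $\sigma_p$. The following is immediate from the definition.

\begin{proposition}\label{prop:demand}
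The demand $b_p(\pi,d)$ is nonincreasing in $\pi$ and nondecreasing in $d$ and in each $r_{j,e}$. Subtracting $x\geq0$ from all entries for page $p$ turns it into $(b_p(\pi,d)-x)^+$. Consequently, raising the entries with $e\leq d$ by at most $x$ raises it by at most $x$.
\end{proposition}

Let $B_{k,p}(d)$ be $b_p(\pi_k,d)$ for the array $r_{j,e}=r_j$ of current remainders, and let $B_k(d)=\sum_pB_{k,p}(d)$. If all costs are hard deadlines, then $B_{k,p}(d)$ is the largest $r_j^+$ among the requests for $p$ with deadline at most $d$, and the prices play no role.

\subsection{The Algorithm}

Fix a ladder and a slot $t$. A slot $d\geq t$ is \emph{critical} for level $k$ if
$$B_k(d)>\rho_k(d-t).$$
That is, the demand up to $d$ does not fit into slots $t+1,\dots,d$ at speed $\rho_k$. After the arrivals of slot $t$, each level runs the following simulation on its own copy of the remainders.

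\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Trial $k$.} While some slot is critical for level $k$ and the trial has sent less than $4\rho_k$, perform the following step.
\begin{enumerate}
\item Let $d$ be the earliest critical slot, and let $w_p=B_{k,p}(d)$ for each page $p$.
\item Send $\theta w_p$ of each page $p$. Here $\theta\in(0,1]$ is the smallest value at which $d$ stops being critical or the volume of the trial reaches $4\rho_k$.
\end{enumerate}
The trial \emph{fails} if some slot is still critical at the end.

\medskip
{\bf Slot $t$.} Let $L=L_t$ be the highest level whose trial fails. Send the sum of what trials $L$ and $L+1$ send. If no trial fails, send nothing.
\end{minipage}}
\end{center}

A trial with $\rho_k=0$ has no steps. If $\rho_k>0$, only finitely many slots are critical, and sending never creates a new one. So every trial ends. A failed trial sends exactly $4\rho_k$. A trial cannot fail when $\rho_k$ is at least the total size of the requested pages. Thus $L$ is well defined whenever some trial fails, and $\rho_L<\infty$.

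If some $B_k(d)$ is positive, then every sufficiently low level fails, because demands grow and speeds tend to $0$ as the level decreases. So if no trial fails, all demands are zero. Otherwise, since trial $L+1$ succeeds, at the end of slot $t$ we have
\begin{equation}\label{eqn:feasible}
B_k(d)\leq\rho_k(d-t)\qquad\text{for all }k>L\text{ and }d\geq t.
\end{equation}

Let $\ell=\ell_t$ be whichever of $L$ and $L+1$ has the trial of larger volume, with $\ell=L$ in case of a tie. Then $s_t\leq8\rho_\ell$. We define the \emph{charge} of the slot to be
$$c_t=\pi_{\ell-1}\,s_t,$$
and we let $c_t=0$ if no trial fails. Both the energy and the delay cost will be bounded using the charges.

\section{Analysis}

Fix any ladder. Let $\opt$ be any fractional schedule, with finite delay cost $D^*$, energy $E^*$, finishing slots $f_j^*$ and speeds $s_t^*$. Let $y_p^*(t,e]$ be the volume of page $p$ that $\opt$ sends in slots $t+1,\dots,e$. It is $0$ if $e\leq t$. Let $y^*(t,e]=\sum_py^*_p(t,e]$.

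The potential function depends on the remainders and on a \emph{clock} $t$. Let $R_{k,p}(d)$ be $b_p(\pi_k,d)$ for the array
$$r_{j,e}=r_j-y^*_{p(j)}(t,e],$$
and let $R_k(d)=\sum_pR_{k,p}(d)$. This is the demand that would be left if the algorithm received the future broadcasts of $\opt$ for free. By Proposition \ref{prop:demand},
\begin{equation}\label{eqn:RB}
B_{k,p}(d)-y_p^*(t,d]\ \leq\ R_{k,p}(d)\ \leq\ B_{k,p}(d).
\end{equation}

A \emph{horizon} $h$ with \emph{top} $m\in\mathbb{Z}$ is a sequence of integers $t\leq h_m\leq h_{m-1}\leq h_{m-2}\leq\cdots$. Its value is
$$\Psi(h)=\sum_{k\leq m}\pi_k\Big(R_k(h_k)-\rho_k(h_k-t)\Big).$$
The positive parts of the terms are summable, so $\Psi(h)\in[-\infty,\infty)$ is well defined. Our potential function is
$$\Phi=\sup_h\Psi(h).$$
We write $\Phi^m$ for the supremum over horizons with top at most $m$. The term for level $k$ is the price of the leftover demand that does not fit at speed $\rho_k$. The requirement that lower levels look further ahead is what couples the levels, and it is used in Lemma \ref{lem:arrival}. Note that sending never increases any $\Psi(h)$.

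We divide slot $t$ into three stages. First the requests arrive, while the clock shows $t-1$. Then the clock moves to $t$. Finally the algorithm sends. Let $\Phi_t^-$ be the potential after the first stage, and let $\Phi_t$ be the potential after the third.

We call slot $t$ \emph{$k$-crowded} if $y^*(t,d]>\rho_k(d-t)/5$ for some $d>t$. In such a slot the work of level $k$ may be wasted, but $\opt$ is about to run at a comparable speed. We will verify three conditions.

\begin{enumerate}
\item {\bf Boundary Condition}: $\Phi_0=0$, and $\Phi$ is never negative.
\item {\bf Arrival Condition}: The arrival of request $j$ raises $\Phi$ by at most $6g_j(f_j^*)$.
\item {\bf Running Condition}: For every slot $t$,
$$\frac{c_t}{16}+\Phi_t-\Phi_t^-\ \leq\ \hP(s_t^*)+2\sum_{k:\ t\text{ is }k\text{-crowded}}\pi_k\rho_k.$$
\end{enumerate}

\subsection{Change of the Potential Function}

Before any request arrives all demands are zero, and a horizon whose entries all equal the clock has nonnegative value. This gives the boundary condition. We turn to arrivals.

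\begin{lemma}\label{lem:arrival}
The arrival of request $j$ raises every $\Psi(h)$ by at most $6g_j(f^*_j)$.
\end{lemma}
\begin{proof}
Let $p=p(j)$, $\sigma=\sigma_p$ and $v=g_j(f_j^*)$. The clock shows $a_j-1$, so the new entries are $r_{j,e}=\sigma-y_p^*(a_j-1,e]$. Those with $e\geq f_j^*$ are at most $0$ and contribute nothing. The penalties of the others sum to at most $v$. Hence $M_p(d,z)$ rises by at most $v/\sigma$, for every $d$ and every $z\geq0$.

Let $h$ have top $m$. For $k\leq m$, let $F_k(z)=M_p(h_k,z)$ and $z_k=R_{k,p}(h_k)$, both taken before the arrival. Let $z_k'$ be the value of $R_{k,p}(h_k)$ afterwards. Since $h_k\leq h_{k-1}$, we have $F_k\leq F_{k-1}$ and $z_k\leq z_{k-1}$. Thus
$$F_k(z_k)\leq\pi_k\qquad\text{and}\qquad F_k(z_{k-1})\leq\pi_{k-1}\leq\pi_k/2.$$

Let $\lambda_k=2v/(\sigma\pi_k)$. If $\lambda_k\leq1$, then convexity gives
$$F_k\big(z_k+\lambda_k(z_{k-1}-z_k)\big)\leq\pi_k-\lambda_k\pi_k/2=\pi_k-v/\sigma.$$
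So $z_k'\leq z_k+\lambda_k(z_{k-1}-z_k)$, which means $\pi_k(z_k'-z_k)\leq\frac{2v}{\sigma}(z_{k-1}-z_k)$. All $z_k$ lie in $[0,\sigma]$, so these bounds telescope to at most $2v$. The remaining levels have $\pi_k<2v/\sigma$. Their prices sum to at most $4v/\sigma$, and each of their demands rises by at most $\sigma$. They add at most $4v$.
\end{proof}

Next we consider the move of the clock, which accounts for the work of $\opt$ in slot $t$.

\begin{lemma}\label{lem:clock}
Let $\rho_m<\infty$. Just after the clock moves to $t$, we have $\Phi^m\leq\Phi_t^-+\frac32\pi_m\rho_m+\hP(s_t^*)$.
\end{lemma}
\begin{proof}
A horizon for clock $t$ is also a horizon for clock $t-1$. The move raises each entry $r_{j,e}$ by at most the volume of $p(j)$ that $\opt$ sends in slot $t$. So it raises each $R_k(h_k)$ by at most $s_t^*$. The value of a horizon with top at most $m$ therefore rises by at most
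$$\sum_{k\leq m}\pi_k(\rho_k+s_t^*)\ \leq\ \frac98\sum_{k\leq m}\pi_k\rho_k+\hP(s_t^*)\ \leq\ \frac98\cdot\frac87\,\pi_m\rho_m+\hP(s_t^*).$$
Here we used $s_t^*\leq\rho_k/8+(s_t^*-\rho_k/8)^+$ and $\pi_{k-1}\rho_{k-1}\leq\pi_k\rho_k/8$.
\end{proof}

The next two lemmas describe the effect of sending one trial by itself, with the clock at $t$. The first says that a failed trial makes progress at its own level. It relies on the choice of the earliest critical slot.

\begin{lemma}\label{lem:own}
Suppose that slot $t$ is not $k$-crowded and that slot $e$ is still critical at the end of trial $k$. Then the trial lowers $R_k(e)$ by at least $3\rho_k$.
\end{lemma}
\begin{proof}
Consider a step with critical slot $d$ and fraction $\theta$, and let $w=\sum_pw_p>\rho_k(d-t)$. Slot $e$ is critical throughout the trial, so $d\leq e$. By (\ref{eqn:RB}) we have $R_{k,p}(e)\geq(w_p-y_p^*(t,d])^+$ before the step. The step lowers $R_{k,p}(e)$ by
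$$\min\{\theta w_p,\,R_{k,p}(e)\}\ \geq\ \theta\big(w_p-y_p^*(t,d]\big).$$
Since $y^*(t,d]\leq\rho_k(d-t)/5\leq w/5$, the sum over all pages is at least $\frac45\theta w$. The trial fails, so its steps have total volume $4\rho_k$, and the total decrease is at least $\frac{16}5\rho_k$.
\end{proof}

The second lemma says that a trial makes progress at the level below, whether or not it fails. It relies on the volume being shared in proportion to the demands.

\begin{lemma}\label{lem:below}
Suppose that slot $t$ is not $k$-crowded and that trial $k$ sends volume $x$. Then the trial lowers $\Phi^{k-1}$ by at least $\pi_{k-1}x/2$.
\end{lemma}
\begin{proof}
Consider one step, with $d$, $\theta$ and $w$ as above. Primes denote values after the step. Let $h$ be any horizon with top $m\leq k-1$. It suffices to find a horizon with top at most $k-1$ whose value before the step is at least $\Psi'(h)+\pi_{k-1}\theta w/2$.

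If $m=k-1$, let $U$ be the set of pages with $R'_{k-1,p}(h_{k-1})>0$. Otherwise let $U$ be empty. Write $w(U)=\sum_{p\in U}w_p$. For $p\in U$ the step lowers $R_{k-1,p}(h_{k-1})$ by exactly $\theta w_p$. Hence
$$\Psi(h)\geq\Psi'(h)+\pi_{k-1}\theta\,w(U),$$
and we are done if $w(U)\geq w/2$.

Assume now that $w(U)<w/2$. Define a horizon $\bar h$ with top $k-1$ by $\bar h_i=\max\{h_i,d\}$ for $i\leq m$ and $\bar h_i=d$ for $m<i\leq k-1$. We compare $\Psi(\bar h)$ with $\Psi'(h)$.
\begin{itemize}
\item At the levels below $k-1$, the demands in $\Psi(\bar h)$ are at least those in $\Psi'(h)$.
\item At level $k-1$, a page in $U$ has at least $\theta w_p$ more demand in $\Psi(\bar h)$.
\item At level $k-1$, a page outside $U$ has no demand in $\Psi'(h)$. By (\ref{eqn:RB}), its demand in $\Psi(\bar h)$ is at least $R_{k,p}(d)\geq w_p-y_p^*(t,d]$.
\item The subtracted terms grow by at most $(d-t)\sum_{i<k}\pi_i\rho_i\leq\frac27\pi_{k-1}\rho_k(d-t)\leq\frac27\pi_{k-1}w$.
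\end{itemize}
Since $y^*(t,d]\leq w/5$ and $\frac15+\frac27<\frac12$, we obtain
$$\Psi(\bar h)\ \geq\ \Psi'(h)+\pi_{k-1}\Big(\theta\,w(U)+\frac w2-w(U)\Big)\ \geq\ \Psi'(h)+\pi_{k-1}\,\frac{\theta w}2.$$
The last inequality uses $\theta\leq1$ and $w(U)<w/2$.
\end{proof}

\begin{lemma}\label{lem:running}
The running condition holds in every slot.
\end{lemma}
\begin{proof}
If no trial fails, then all demands are zero and $\Phi_t=c_t=0$. So assume that $L$ is defined. By (\ref{eqn:feasible}) and (\ref{eqn:RB}), at the end of the slot no level above $L$ has a positive term in any horizon. Thus $\Phi_t$ equals the final value of $\Phi^L$. The algorithm sends at least as much of every page as either of its two trials, so the final value of any horizon is at most its value after one of these trials alone. Let $A=\Phi_t^-+\hP(s_t^*)$.

\emph{Case 1: $t$ is $\ell$-crowded.} Lemma \ref{lem:clock} gives $\Phi_t\leq A+\frac32\pi_L\rho_L\leq A+\frac32\pi_\ell\rho_\ell$. Also $c_t/16\leq8\pi_{\ell-1}\rho_\ell/16\leq\pi_\ell\rho_\ell/4$. The term $2\pi_\ell\rho_\ell$ in the running condition covers both.

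\emph{Case 2: $t$ is not $\ell$-crowded and $\ell=L+1$.} Let $x$ be the volume of trial $L+1$. Then $x>4\rho_L$ and $c_t\leq2\pi_Lx$. By Lemmas \ref{lem:clock} and \ref{lem:below},
$$\Phi_t\ \leq\ A+\frac32\pi_L\rho_L-\frac12\pi_Lx\ \leq\ A-\frac18\pi_Lx\ \leq\ A-\frac{c_t}{16}.$$

\emph{Case 3: $t$ is not $\ell$-crowded and $\ell=L$.} Here $c_t/16\leq\pi_{L-1}\rho_L/2$. Let $h$ be a horizon with top at most $L$. Suppose first that its top is $L$ and that $h_L$ is critical at the end of trial $L$. By Lemmas \ref{lem:clock} and \ref{lem:own}, its final value is at most
$$A+\frac32\pi_L\rho_L-3\pi_L\rho_L\ \leq\ A-\frac{c_t}{16}.$$
Otherwise $h$ has no positive term at level $L$ at the end of the slot, by (\ref{eqn:RB}). Its final value is then at most the final value of $\Phi^{L-1}$. Trial $L$ has volume $4\rho_L$, so Lemmas \ref{lem:clock} and \ref{lem:below} bound this by
$$A+\frac32\pi_{L-1}\rho_{L-1}-2\pi_{L-1}\rho_L\ \leq\ A-\frac{c_t}{16}.$$
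\end{proof}

It remains to pay for the crowded slots. This is the usual covering argument for the maximal function.

\begin{lemma}\label{lem:crowded}
If $n_k$ slots are $k$-crowded, then $\rho_kn_k\leq14\sum_t(s_t^*-\rho_k/8)^+$.
\end{lemma}
\begin{proof}
The left side is zero if $\rho_k\in\{0,\infty\}$. Otherwise take the first $k$-crowded slot $t$ and a slot $d$ that witnesses this. Then continue with the first $k$-crowded slot that is at least $d$, and so on. The intervals $[t,d)$ cover the crowded slots, and the intervals $(t,d]$ are disjoint. Over each interval $(t,d]$, the terms $(s^*_i-\rho_k/8)^+$ sum to at least $(\frac15-\frac18)\rho_k(d-t)\geq\rho_k(d-t)/14$.
\end{proof}

We now sum the arrival and running conditions over the slots up to $T$. By Lemma \ref{lem:crowded}, the crowded slots contribute at most $28\sum_t\hP(s_t^*)$. This proves the following theorem.

\begin{theorem}\label{thm:charge}
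For every ladder, every fractional schedule $\opt$ and every $T$,
$$\Phi_T+\frac1{16}\sum_{t\leq T}c_t\ \leq\ 6D^*+29\sum_t\hP(s_t^*).$$
For the ladder of Proposition \ref{prop:ladder}, the right side is at most $58G^*$, where $G^*=D^*+E^*$.
\end{theorem}

\subsection{Bounding the Energy and the Delay Cost}\label{sec:cost}

We use the ladder of Proposition \ref{prop:ladder}. Recall that the actual speed in slot $t$ is $4s_t$.

\begin{lemma}\label{lem:energy}
$\sum_tP(4s_t/2^{10})\leq8G^*$.
\end{lemma}
\begin{proof}
If $s_t>0$, then $4s_t/2^{10}\leq\rho_\ell/32$. Proposition \ref{prop:ladder} gives $P(4s_t/2^{10})\leq2\pi_{\ell-1}s_t/256=c_t/128$. By Theorem \ref{thm:charge}, $\sum_tc_t\leq16\cdot58\,G^*$.
\end{proof}

From here on, $M_p$ and $b_p$ refer to the array of remainders. Taking $d=t$ and $k=L_t+1$ in (\ref{eqn:feasible}), we see that at the end of slot $t$
\begin{equation}\label{eqn:overdue}
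M_p(t,0)\leq\pi_{L_t+1}\qquad\text{for every page }p.
\end{equation}
If no trial fails in slot $t$, then $M_p(t,0)=0$, and we read the right side as $0$. In particular $M_p(t,0)$ is always finite. So $r_j\leq0$ at the end of slot $t$ whenever $v_{j,t}=\infty$, and the algorithm meets every hard deadline. This holds for any ladder.

\begin{lemma}\label{lem:delay}
If $\Delta<\infty$, the penalties paid by the algorithm sum to at most $384\cdot58\,\Gamma^2G^*$.
\end{lemma}
\begin{proof}
Using the remainders at the end of slot $t$, let
$$N_t=\sum_p\int_0^\infty M_p(t,z)\,dz=\sum_j\sum_{e\leq t}v_{j,e}\,\frac{(r_j^+)^2}{2\sigma_{p(j)}^2}.$$
The algorithm pays $v_{j,e}$ only if $r_j>\sigma_{p(j)}/2$ after slot $e$. In that case the term for $(j,e)$ enters $N_e$ with value at least $v_{j,e}/8$. Sending a volume $x$ of page $p$ in slot $t+1$ lowers the terms already in $N_t$ by $\int_0^xM_p(t,z)\,dz$. By (\ref{eqn:overdue}) this is at most $\pi_{L_t+1}x$. So the penalties paid for slots $e\leq T$ sum to at most
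$$8\Big(N_T+\sum_{t<T}\pi_{L_t+1}\,s_{t+1}\Big).$$

Consider a nonzero term of the sum, and note that $\pi_{L_t+1}s_t\leq\Gamma^2c_t$ in every slot. If $L_{t+1}\geq L_t$, the term is at most $\Gamma^2c_{t+1}$. If $L_{t+1}<L_t$, then $s_{t+1}\leq8\rho_{L_t}\leq2s_t$, and the term is at most $2\Gamma^2c_t$. The sum is therefore at most $3\Gamma^2\sum_{t\leq T}c_t$.

To bound $N_T$, we integrate over prices instead of volumes:
$$N_T=\sum_p\int_0^\infty b_p(\pi,T)\,d\pi\ \leq\ \sum_k\pi_{k+1}B_k(T)\ \leq\ \Gamma\,\Phi_T.$$
The last step uses horizons whose entries all equal $T$, and the fact that $R_k(T)=B_k(T)$ when the clock shows $T$. Altogether the penalties are at most $384\,\Gamma^2\big(\Phi_T+\frac1{16}\sum_{t\leq T}c_t\big)$. We apply Theorem \ref{thm:charge} and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:energy}, the energy is at most $8\Delta^{10}G^*$. The constants $g_j(a_j)$ sum to at most $G^*$. By Lemma \ref{lem:delay}, the penalties are at most $5568\Delta^4G^*\leq87\Delta^{10}G^*$, since $\Delta\geq2$. The total is at most $100\Delta^{10}G^*$.
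\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deadline}]
We have seen that all deadlines are met. Let $\opt$ be any schedule that meets them and stops after the last one, so that $D^*=0$. By convexity $P(s/8)\leq P(s)/8$. Lemma \ref{lem:energy} then gives $\sum_tP(4s_t/2^{13})\leq E^*$, which is the first part.

For the second part, use a ladder with $\rho_k=4^k$. Let $S$ be the maximum speed of $\opt$, and let $m$ be the lowest level with $\rho_m/8\geq S$. Then $\rho_m<32S$, and $\hP(s_t^*)$ involves only the prices of levels below $m$. Multiply the prices of all levels $k\geq m$ by an arbitrarily large factor. With hard deadlines this changes neither the algorithm nor the right side of Theorem \ref{thm:charge}. Hence no slot with $s_t>0$ can have $\ell_t-1\geq m$. So $4s_t\leq32\rho_m\leq2^{10}S$ in every slot.
\end{proof}

\section{Lower Bounds}

Both lower bounds request a page again after the algorithm has worked on it, as in \cite{KalyanasundaramPV01}.

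\begin{proof}[Proof of Theorem \ref{thm:lower}]
Two pages of size $s$ are requested in slot $1$ with deadline $2$. In slot $2$ one of them, chosen uniformly at random, is requested again with deadline $2$. The optimum sends the other page first and uses energy $2P(s)$.

Let $x_1$ and $x_2$ be the expected speeds of the algorithm in the two slots. In slot $2$ it must send all of the chosen page and the rest of the other page. The choice is independent of slot $1$, so $x_2\geq2s-x_1/2$. By convexity its expected energy is at least
$$P\Big(\frac{x_1}\beta\Big)+P\Big(\frac{x_2}\beta\Big)\ \geq\ \frac32\Big[\frac13P\Big(\frac{x_1}\beta\Big)+\frac23P\Big(\frac{x_2}\beta\Big)\Big]\ \geq\ \frac32P\Big(\frac{4s}{3\beta}\Big).$$
This proves the first claim. The second follows because $(4/3)^3>2$, so that $\Delta\leq\big(\sup_sP(4s/3)/P(s)\big)^3$.
\end{proof}

Our ladder depends on $P$. In the standard model, OA is the same algorithm for all the power functions $s^\alpha$ and is $O(1)$-competitive for each of them \cite{BansalKP07}. No broadcast algorithm has this property.

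\begin{proposition}
No deterministic online broadcast algorithm is $O(1)$-competitive for both $P(s)=s^2$ and $P(s)=s$, even with one page and hard deadlines.
\end{proposition}
\begin{proof}
Let the algorithm be $c$-competitive for $s^2$, and take an integer $N\geq4c$. The page has size $1$ and there are $N^n$ slots. For $i=n,n-1,\dots,1$, the window of request $i$ consists of the last $N^i$ slots.

If the input ends with request $i$, the optimal energy for $s^2$ is $N^{-i}$. The volume $z$ that the algorithm sends in the last $N^{i-1}$ slots then satisfies $z^2/N^{i-1}\leq cN^{-i}$, so $z\leq1/2$. It therefore sends at least $1/2$ in the earlier part of the window, before it can know whether the input continues. On the full input it sends at least $n/2$, while the optimum sends the page once.
\end{proof}

\section{Conclusion}

We showed that in the broadcast model, energy plus arbitrary delay costs admits a constant competitive ratio exactly when the power function has a finite doubling constant $\Delta$. The exponent of $\Delta$ in our bounds lies between $1/3$ and $10$, and we do not know the base of the exponential for $P(s)=s^\alpha$. For hard deadlines, the least augmentation that gives a constant ratio for all power functions lies between $4/3$ and $2^{13}$. It also remains open whether the results extend to a transmitter that pays to wake up from a sleep state.

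\appendix

\section{Reduction of Norms to Sums}\label{sec:norm}

We prove Corollary \ref{cor:norm} by the standard method of guessing the optimum. Discard the requests whose cost is identically zero. Let $V_t$ be the infimum of energy plus the $\ell_q$-norm for the requests that have arrived by slot $t$. It is positive once a request has arrived, it is nondecreasing, and it is determined by the input up to slot $t$. Let $V$ be its final value. Request $j$ has \emph{class} $i$ if $\Delta^{i-1}<V_{a_j}\leq\Delta^i$. We pass it to the algorithm of Theorem \ref{thm:main} with the cost function
$$\tilde g_j=\Delta^i\Big(\frac{g_j}{2\Delta^i}\Big)^q.$$
For $q=\infty$, we let $\tilde g_j$ be $0$ while $g_j\leq2\Delta^i$ and $\infty$ afterwards. Let $I$ be the highest class, and let $\Lambda=\Delta^I\leq\Delta V$.

The requests of class $i$ have a schedule whose energy and norm are both at most $2\Delta^i$. Its new delay cost is at most $\Delta^i$. Let $s^i_t$ be its speeds. We add these schedules together to obtain one fractional schedule. With $n_i=I-i+1$, convexity and $P(0)=0$ give
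$$P\Big(\sum_is_t^i\Big)\ \leq\ \sum_i2^{-n_i}P(2^{n_i}s_t^i)\ \leq\ \sum_i2^{-n_i}\Delta^{n_i}P(s_t^i).$$
So the combined schedule has energy at most $2\Delta\Lambda$ and new delay cost at most $2\Lambda$.

The proof of Theorem \ref{thm:main} compares against fractional schedules. Hence the energy $E$ and the new delay cost $\tilde D$ of the algorithm satisfy $E+\tilde D\leq300\Delta^{11}\Lambda$. For finite $q$ we have $\tilde g_j\geq\Lambda\,(g_j/(2\Lambda))^q$, so the norm of the true costs is at most $2\Lambda(\tilde D/\Lambda)^{1/q}\leq2\Lambda+2\tilde D$. For $q=\infty$ it is at most $2\Lambda$. In both cases the objective is $O(\Delta^{12}V)$.

\section{Reduction of Continuous to Slotted Time}\label{sec:cont}

The online strategy in the next proposition is obtained as a limit, and the construction is not effective.

\begin{proposition}
Suppose that $P(s)/s\to\infty$ and that the delay costs are left-continuous. Then Theorem \ref{thm:main} and the first part of Theorem \ref{thm:deadline} hold in continuous time.
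\end{proposition}
\begin{proof}
For each $n$, divide time into slots of length $\tau=2^{-n}$. Sending volume $x$ in a slot takes energy $\tau P(x/\tau)$, which is a power function with the same $\Delta$. Reveal request $j$ in the first slot that starts at or after its arrival time $a_j$. If it is satisfied in the slot that ends at time $u$, charge it $g_j(\max\{a_j,u-2\tau\})$. Delaying a continuous schedule by $\tau$ and averaging it within each slot gives a fractional slotted schedule of no greater cost. So our slotted algorithm meets the claimed bound against the continuous optimum, for every $n$.

Let $X_p^n(u)$ be the volume of page $p$ that this algorithm has actually sent by time $u$, and let $f_j^n$ be the end of the slot $f_j$ of Section \ref{sec:frac}. Fix a free ultrafilter on the integers $n$, and let $X_p(u)$ and $f_j$ be the limits along it. Each $X_p(u)$ depends only on the requests that arrive by time $u$, so the limit is online.

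The energies are uniformly bounded and $P(s)/s\to\infty$, so the functions $X_p^n$ are uniformly absolutely continuous. Therefore $X_p$ is absolutely continuous, and $X_p(f_j)-X_p(a_j)\geq2\sigma_p$ for $p=p(j)$ whenever $f_j<\infty$. Sending each page cyclically thus satisfies $j$ by time $f_j$. Energy is lower semicontinuous under this limit because $P$ is convex. Each $g_j$ is lower semicontinuous because it is nondecreasing and left-continuous. Hence the limit schedule meets the same bound.
\end{proof}

\end{document}
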